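\documentclass{llncs}
\usepackage{amssymb}
\usepackage{mathtools}
\newcommand{\e}{\mathrm{e}}
\newcommand{\QED}{\quad \blacksquare}

\begin{document}
\pagestyle{plain}

\title{Exact Bimolecular Chemical Boltzmann Machines of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Can molecules that meet only in pairs, and burn no fuel, sample exactly from a Boltzmann machine? How many reactions do they need, and how long do they take? The equilibrium construction of Poole et al.\ uses $N2^{d+1}$ reactions, of molecularity up to $2d+1$, for $N$ nodes of degree $d$. We show that $O(Nd)$ bimolecular, detailed balanced reactions produce the exact distribution and, by clamping, all of its conditionals. This size is optimal. A second construction also reproduces the trajectories of the Gibbs sampler, and mixes within a polynomial factor of it. For parameters bounded by $J$ it has $O(Nd(1+\log J/\log N))$ reactions. Finally, we prove that for $J\le 2^d$ no bimolecular network of polynomial speed and molecular count can do better in the worst case.
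\end{abstract}

\section{Introduction}

A cell-sized compartment that draws inferences about its surroundings has few resources. It holds a limited variety of molecules, these collide two at a time, and any reaction driven away from equilibrium has to be paid for. Thermal fluctuations, on the other hand, are free. It is natural to ask how much inference these fluctuations can carry out under such restrictions.

Poole et al.~\cite{CBM} made the question precise by asking for a chemical reaction network (CRN) that implements a Boltzmann machine (BM)~\cite{AHS}. Their central result \cite[Theorem~3]{CBM} is that a detailed balanced CRN, the edge species chemical Boltzmann machine (ECBM), does so exactly. The ECBM needs exponentially many reactions in the degree, and each involves the whole neighborhood of a node. Their compact bimolecular alternative is approximate and consumes fuel.

Later work has removed some of these costs, but not all at once. Cappelletti et al.~\cite{COAW} realize any distribution with finite connected support by a bimolecular detailed balanced CRN. They use a species for each point of the support, so $2^N$ species for a BM. Inference and learning have been extended to general detailed balanced CRNs~\cite{POGW,POG}, with the ECBM still serving as the implementation of a BM. High molecularity reactions can be split into bimolecular ones~\cite{Plesa}, and intermediate species can be eliminated from stationary distributions~\cite{HWX}, but these are limit theorems, and splitting does not reduce the number of reactions. Doty et al.~\cite{Doty} turn an algorithm that generates a distribution from finitely many fair coins into an equilibrium sampler. This presupposes such a generator and does not address clamping. To our knowledge, no exact, bimolecular, detailed balanced implementation of polynomial size was known.

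We give two such implementations. The first has linear size for arbitrary real weights (Theorem~\ref{thm:scbm}). The second also performs Gibbs sampling exactly, with polynomial slowdown, and still has size $O(Nd)$ when the parameters are polynomially bounded (Theorems~\ref{thm:acbm} and~\ref{thm:mix}). We then prove matching lower bounds for both. The main difficulty is that bimolecular reactions force the system through intermediate states, whose equilibrium occupancy distorts the distribution. We choose binding energies so that the distortion cancels in a telescoping sum, and binding rates so that a second telescoping sum corrects the dynamics.

Several ingredients are borrowed. Dual rail nodes and edge species come from~\cite{CBM}. Computation by diffusion along a chain of states is due to Bennett~\cite{Bennett}, and such chains are padded to equal length in~\cite{Doty}. Paying for an update one edge at a time is the idea of the factorized Metropolis filter~\cite{MKK}. That a reaction can store logarithmically many bits, and no more, was shown for stable computation by Luchsinger et al.~\cite{LDS}.

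\section{Relevant Background}

\subsection{Boltzmann Machines (BMs):}

Fix a graph on the nodes $1,\dots,N$ with $m$ edges and degrees $d_i\le d$. A \textbf{Boltzmann machine} has real weights $w_{ij}=w_{ji}$ on the edges and real biases $\theta_i$. It defines the distribution $P(x)\propto \e^{-E(x)}$ on $\{0,1\}^N$, where
\begin{equation}
E(x)=-\sum_{i<j}w_{ij}x_ix_j-\sum_i\theta_ix_i .
\end{equation}
We regard $\theta_i$ as the weight $w_{i0}$ of a \textbf{bias edge} to an extra node $0$ with $x_0=1$. Bias edges are not counted in $m$ or $d_i$. We write $x^i$ for $x$ with bit $i$ reversed.

The \textbf{Gibbs sampler} resamples each unclamped node at rate $1$ from its conditional distribution. It therefore jumps from $x$ to $x^i$ at rate $P(x^i)/(P(x)+P(x^i))$.

\subsection{Detailed Balanced CRNs and Clamping:}

We use stochastic mass action kinetics in unit volume, and count the two directions of a reaction separately. A CRN is \textbf{bimolecular} if every reaction has at most two molecules on each side. It is \textbf{detailed balanced} if its reactions come in reversible pairs and there are species energies $G[S]$ with $k_{+}/k_{-}=\e^{-\Delta G}$ for each pair. To save minus signs we write $\varphi(S)=-G[S]$. On the class of states reachable from the initial state, the stationary distribution is proportional to the \textbf{weight}~\cite{ACK}
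\begin{equation}\label{eq:weight}
u(s)=\prod_S \frac{\e^{s_S\varphi(S)}}{s_S!},
\end{equation}
where $s_S$ is the count of species $S$.

Node $i$ is represented by two species $X_i^0,X_i^1$. A state \textbf{displays} $x$ if, for every $i$, it contains one $X_i^{x_i}$ and no $X_i^{1-x_i}$. As in~\cite{CBM}, to \textbf{clamp} a set of nodes is to delete the reactions that change the counts of their species.

A detailed balanced CRN with a given initial state is an \textbf{exact implementation} of a BM if three conditions hold:
\begin{enumerate}
\item every reachable state displays some $x$;
\item the stationary law of the displayed vector is $P$;
\item after any set of nodes is clamped, any two reachable states that agree on those nodes remain reachable from each other.
\end{enumerate}
By (\ref{eq:weight}), the clamped CRN then displays the corresponding conditional distribution of $P$; this is \cite[Theorem~1]{CBM}. No limit is taken, and no observation is discarded.

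\subsection{Resistances and Mixing Times:}\label{sec:res}

In a reversible chain with rates $R_{s\to s'}$ and weights $u$, the transition between $s$ and $s'$ has \textbf{resistance} $1/(u(s)R_{s\to s'})$. We need the standard formulas for a chain on a path~\cite{AF}. Let $\rho(s)$ be the sum of the resistances from the left end to $s$, and let $\rho_{\rm tot}$ be the total. From $s$, the right end is hit before the left with probability $\rho(s)/\rho_{\rm tot}$. The expected time spent at $s'$ before hitting an end is $u(s')\Gamma(s,s')$, where $\Gamma$ is symmetric and
\begin{equation}\label{eq:green}
\Gamma(s,s')=\rho(s)\,\frac{\rho_{\rm tot}-\rho(s')}{\rho_{\rm tot}}\qquad\text{if }\rho(s)\le\rho(s').
\end{equation}
If the chain is stopped only at the left end, then $\Gamma(s,s')=\min(\rho(s),\rho(s'))$.

The \textbf{mixing time} $t_{\rm mix}$ is the first time at which the chain is within total variation distance $1/4$ of stationarity from every initial state. We use the following result of Aldous (\cite{Aldous}; see \cite[Section~4.3]{AF} for this form). There is an absolute constant $C$ such that, for every finite, irreducible, reversible chain in continuous time:
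\begin{enumerate}
\item[(M1)] From each state there is a randomized stopping time, of mean at most $Ct_{\rm mix}$, at which the chain has its stationary law.
\item[(M2)] If there is a law $\pi'$ such that from each state some randomized stopping time of mean at most $T$ produces the law $\pi'$, then $t_{\rm mix}\le CT$.
\end{enumerate}

\section{Exact Bimolecular Constructions and Theorems}

\subsection{Cancelling the Bias of Intermediate States:}\label{sec:scheme}

In both constructions a single enzyme visits the edges of a node, flips the node, and visits the edges again on its way back. We first isolate what makes such a process exact.

Divide the species into \textbf{registers}, and call a state with one molecule from each register a \textbf{configuration}. The registers include the node registers $\{X_i^0,X_i^1\}$ and an enzyme register. A \textbf{step} is a formal reaction
\[
r:\quad Y+S\to Y'+S',
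\]
where $Y,Y'$ are enzyme species and $S,S'$ belong to one other register, which is not a node register. A step can be applied \textbf{outward} (left to right) or \textbf{inward}. Applied outward, it multiplies the weight by $p_r=\e^{\varphi(Y')+\varphi(S')-\varphi(Y)-\varphi(S)}$. A \textbf{flip} is a reaction $Y+X_i^0\rightleftharpoons Y'+X_i^1$.

A collection of steps and flips is a \textbf{scheme} for a BM if there are integers $L_i\ge1$ and pairwise distinct configurations $s(x)$ and $s(x,i,\tau)$, $1\le\tau\le L_i$, which display $x$ and have the following properties. We call $s(x)=s(x,i,0)$ a \textbf{resting state}.
\begin{enumerate}
\item[(S1)] A step leads outward from $s(x,i,\tau-1)$ to $s(x,i,\tau)$, and a flip joins $s(x,i,L_i)$ to $s(x^i,i,L_i)$. Apart from these and their reversals, no step or flip can be applied to these configurations.
\item[(S2)] $u(s(x))=\e^{-E(x)}$, flips preserve weight, and $p_r\le1$ for every step.
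\item[(S3)] If $p_r<1$, then $L_i-\tau$ has the same value at every occurrence of $r$ in (S1).
\end{enumerate}
Steps and flips that never occur are discarded.

We turn a scheme into a CRN, started in any resting state. Each flip has rate constant $1$ in both directions. Each step is replaced by binding and unbinding through a new species $C_r$:
\begin{equation}
Y+S\ \rightleftharpoons\ C_r\ \rightleftharpoons\ Y'+S'.
\end{equation}
Both binding reactions have the same rate constant $\kappa_r\in(0,1]$, which we may choose freely. The energy of $C_r$ is given by
\begin{equation}\label{eq:complex}
\e^{\varphi(C_r)}=\e^{\varphi(Y)+\varphi(S)}\Big[1+\big(2(L_i-\tau)+1\big)(1-p_r)\Big].
\end{equation}
This is well defined by (S3), and the bracket is at least $1$ by (S2). Detailed balance now determines the unbinding rate constants, and both are at most $\kappa_r$.

Let $\hat s(x,i,\tau)$ be the bound state between $s(x,i,\tau-1)$ and $s(x,i,\tau)$. The $2L_i$ states $\hat s(x,i,\tau)$ and $s(x,i,\tau)$ with $1\le\tau\le L_i$ form the \textbf{arm} $(x,i)$.

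\begin{theorem}\label{thm:scheme}
The CRN of a scheme is an exact bimolecular implementation of the BM, with all rate constants at most $1$. The arm $(x,i)$ has total weight $2L_i\,\e^{-E(x)}$.
\end{theorem}

\begin{proof}
Every reaction needs either a free enzyme or a complex. Hence the only reactions available in a bound state are the two dissociations of its complex. The bound states are distinct, because outward dissociation recovers $s(x,i,\tau)$. By (S1), the reachability class consists of the resting states and the arms. Its transition graph is the hypercube, with the edge from $x$ to $x^i$ replaced by a path made of the arms $(x,i)$ and $(x^i,i)$.

All counts are $0$ or $1$, so the factorials in (\ref{eq:weight}) play no role. Fix an arm, and let $u_\tau$ and $\hat u_\tau$ be the weights of $s(x,i,\tau)$ and $\hat s(x,i,\tau)$. By (\ref{eq:complex}),
\[
\hat u_\tau=u_{\tau-1}+\big(2(L_i-\tau)+1\big)(u_{\tau-1}-u_\tau),
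\]
and therefore
\begin{equation}
\hat u_\tau+u_\tau=2(L_i-\tau+1)\,u_{\tau-1}-2(L_i-\tau)\,u_\tau .
\end{equation}
The sum over $\tau$ telescopes to $2L_iu_0=2L_i\e^{-E(x)}$. The states displaying $x$ are $s(x)$ and its $N$ arms. Their total weight is $(1+2\sum_iL_i)\e^{-E(x)}$. The prefactor does not depend on $x$, so the displayed law is $P$.

Clamping deletes only the flips of the clamped nodes. Every state is still connected to its resting state, and resting states that differ at one unclamped node are still connected. This gives the third condition of exactness. $\QED$
\end{proof}

The intermediate states need not be rare. At equilibrium they carry most of the probability, but they carry it in the right proportions.

\subsection{The Shuttle CBM Construction (SCBM):}

How small can a scheme be? Give each edge $\{i,j\}$, including the bias edges, a register. Its resting species $W_{ij}^{ab}=W_{ji}^{ba}$ records that $x_i=a$ and $x_j=b$. For each endpoint $i\neq0$ there are also open species $W_{ij}^{*b}$, which record only $x_j=b$. On a bias edge only $b=1$ is used. Set
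\begin{equation}
\varphi(W_{ij}^{ab})=ab\,w_{ij},\qquad \varphi(W_{ij}^{*b})=\min(0,b\,w_{ij}).
\end{equation}
The enzyme has an idle form $H$ and working forms $H^a_{i,l}$ for $1\le l\le L_i=d_i+1$. We put $H^a_{i,0}=H$. Node and enzyme species have energy $0$. List the edges at node $i$, with the bias edge first. If $\{i,j\}$ is the $l$th edge, the steps and flips are
\begin{align}
H^a_{i,l-1}+W_{ij}^{ab}&\ \to\ H^a_{i,l}+W_{ij}^{*b},\label{eq:shuttle}\\
H^0_{i,L_i}+X_i^0&\ \rightleftharpoons\ H^1_{i,L_i}+X_i^1 .
\end{align}
The SCBM is the resulting CRN with all $\kappa_r=1$.

\begin{theorem}\label{thm:scbm}
For every BM with $N$ nodes, $m$ edges and arbitrary real parameters, the SCBM is an exact, bimolecular, detailed balanced implementation with $9N+20m+1$ species and $10N+32m$ reactions. Its species and reactions depend only on the graph.
\end{theorem}

\begin{proof}
Let $s(x)$ consist of $H$, the $X_i^{x_i}$ and the $W_{ij}^{x_ix_j}$. Its weight is $\e^{-E(x)}$. In $s(x,i,\tau)$ the enzyme is $H^{x_i}_{i,\tau}$ and the first $\tau$ edges at $i$ are open. These configurations are distinct.

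In $s(x)$, exactly one step is available for each node, namely the one at its bias edge. A working enzyme specifies the register on which it can act in each direction, and the content of that register specifies the step. The configurations $s(x,i,L_i)$ and $s(x^i,i,L_i)$ differ only in the enzyme and node $i$, so the flip joins them. This proves (S1). Since $\min(0,bw_{ij})\le ab\,w_{ij}$ for $a\in\{0,1\}$, (S2) holds. Each step determines $i$ and $\tau=l$, which gives (S3). Theorem~\ref{thm:scheme} applies.

There are $2N+8m$ steps, each giving one complex and four reactions, and $N$ flips, each giving two reactions. There are also $2N$ node species, $3N+8m$ edge species and $2N+4m+1$ enzyme species. $\QED$
\end{proof}

For the fully connected network of $150$ nodes simulated in~\cite{CBM}, the ECBM would need about $2\times10^{47}$ reactions. The SCBM needs $359{,}100$, less than sixteen times the number in the approximate, fuel-driven network used there.

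\subsection{The Adder CBM Construction (ACBM):}\label{sec:acbm}

The SCBM pays for all the unfavorable edges of a node before it collects from the favorable ones. When large weights nearly cancel, this creates a barrier that the Gibbs sampler does not have. Can the barrier be removed? We let the enzyme add the weights first, digit by digit and at constant energy, and pay only for their sum.

Suppose that $1\le d<N$ and that all weights and biases lie in $[-J,J]$, with $J\ge1$. Put $n=d+1$. Give node $i$ a list $e(i,1),\dots,e(i,n)$ of its edges, with the bias edge first. If the list is too short, pad it with extra edges of weight $0$ to node $0$.

Let $B=\lceil\sqrt N\rceil$, and let $k$ be the least positive integer with $B^k\ge40Jn(k+1)$. Since $k+1\le2B^{k/2}$ and $n\le N$, this inequality holds as soon as $B^{k/2}\ge80JN$. Hence
\begin{equation}\label{eq:k}
k=O\Big(1+\frac{\log J}{\log N}\Big).
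\end{equation}
Define place values $\lambda_t=2JB^{t-k}$ for $0\le t\le k$, and $\lambda_{k+1}=n\lambda_k$. The radix $B_t=\lambda_{t+1}/\lambda_t$ equals $B$, except that $B_k=n$. Expand each weight as
\[
w_e=\varepsilon_e+\sum_{t=0}^k g_{e,t}\lambda_t,
\]
with $0\le\varepsilon_e<\lambda_0$, digits $g_{e,t}\in\{0,\dots,B-1\}$ for $t<k$, and $g_{e,k}\in\{-1,0\}$. Let $w_{e,t}=\varepsilon_e+\sum_{t'=t}^kg_{e,t'}\lambda_{t'}$, so that $w_{e,0}=w_e$ and $w_{e,k+1}=\varepsilon_e$.

There are registers for the nodes, the edges ($W,\bar W$), the enzyme ($H,A,\bar A,D,O,F$), and each column $t=0,\dots,k$ of the addition ($K_t$). The columns are shared by all nodes. As before, $a$ is the value of the node being updated and $b$ is the value of its neighbor. The bit $\sigma$ will record the sign of the sum. With $e=e(i,l)$, and with $g=b\,g_{e,t}$ in (A1) and (A3), the steps and flips are
\begin{align}
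H^a_{i,t,l-1}+W^{ab}_{i,l,t}&\ \to\ A^a_{t,g}+\bar W^{ab}_{i,l,t},\tag{A1}\\
A^a_{t,g}+K^a_{t,y}&\ \to\ \bar A^a_{t,g}+K^a_{t,y+g},\tag{A2}\\
\bar A^a_{t,g}+\bar W^{ab}_{i,l,t}&\ \to\ H^a_{i,t,l}+W^{ab}_{i,l,t+1},\tag{A3}\\
H^a_{i,t,n}+K^a_{t,cB_t+v}&\ \to\ D^a_{t+1,c}+K^a_{t,v},\tag{A4}\\
D^a_{t,c}+K^a_{t,0}&\ \to\ H^a_{i,t,0}+K^a_{t,c}\qquad(t\ge1),\tag{A5}\\
O^{a\sigma}_t+K^a_{t,v}&\ \to\ O^{a\sigma}_{t+1}+K^{*\sigma}_{t,v},\tag{A6}\\
F^{a\sigma}_{i,l-1}+W^{ab}_{i,l,k+1}&\ \to\ F^{a\sigma}_{i,l}+W^{*b}_{i,l},\tag{A7}\\
F^{0\sigma}_{i,n}+X^0_i&\ \rightleftharpoons\ F^{1\sigma}_{i,n}+X^1_i.\tag{A8}
\end{align}
Here $0\le t\le k$, $1\le l\le n$, $-1\le g<B$, $-1\le c<n$ and $0\le v<B_t$, and column contents lie in $[-n,nB)$. The following names denote the same species.
\begin{itemize}
\item $H^a_{i,t,0}$ and $H^a_{i,t,n}$ do not depend on $i$, and $H^a_{i,0,0}$ is the idle enzyme $H$ for both $a$. Thus (A2) and (A4)--(A6) are shared by all nodes.
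\item $O^{a\sigma}_0=D^a_{k+1,-\sigma}$, and $F^{a\sigma}_{i,0}=O^{a\sigma}_{k+1}$ for every $i$.
\item $W^{ab}_{i,l,0}$ is the resting species of the edge $e(i,l)$ with value $a$ at $i$ and $b$ at the other end. It is shared by the two endpoints, as in the SCBM.
\item $K^0_{t,0}=K^1_{t,0}$ is the resting species of column $t$.
\end{itemize}
Put $\mu_0=0$ and $\mu_t=\lambda_t$ for $t\ge1$. The energies are given by
\begin{equation}\label{eq:energies}
\begin{aligned}
\varphi(W^{ab}_{i,l,t})&=ab\,w_{e,t}, &\varphi(\bar W^{ab}_{i,l,t})&=ab\,w_{e,t+1},\\
\varphi(A^a_{t,g})&=ag\lambda_t, &\varphi(D^a_{t,c})&=ac\lambda_t,\\
\varphi(K^a_{t,y})&=ay\lambda_t, &\varphi(K^{*\sigma}_{t,v})&=\sigma(v\lambda_t-\mu_{t+1}+\mu_t),\\
\varphi(O^{a\sigma}_t)&=-a\sigma(\mu_{k+1}-\mu_t),\quad
\end{aligned}
\end{equation}
with $\varphi=0$ for all other species. These values agree on identified species.

An arm treats the columns $t=0,\dots,k$ in order. For each column, the enzyme deposits the incoming carry by (A5) if $t\ge1$, adds the digits of the $n$ edges by (A1)--(A3), and removes the outgoing carry by (A4). The last carry is $-\sigma$, and we write $\tau_0$ for the position of the step that removes it. The enzyme then opens the columns by (A6) and the edges by (A7). Every arm has the same number of steps,
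\begin{equation}\label{eq:L}
L=(k+1)(3n+3)+n-1\le5n(k+1),\qquad\text{so}\qquad\lambda_0\le\frac1{4L}.
\end{equation}
Call an arm \textbf{level} if $a=\sigma$, and \textbf{steep} otherwise. The following facts are checked in Appendix~\ref{app:scheme}.

\begin{lemma}\label{lem:adder}
These steps and flips form a scheme, and there are $O(kNd)$ of them. Of two arms joined by a flip, one is level and one is steep. Steps at positions $\tau\le\tau_0$ have $p_r=1$, and all steps of a level arm have $p_r\ge1-\lambda_0$.
\end{lemma}

It remains to choose the binding rates. For $0\le\tau\le L$, define
\begin{equation}
\alpha_\tau=\begin{cases}4\tau-1&\text{if the arm is steep and }\tau\ge\tau_0,\\ 4\tau-8L&\text{otherwise.}\end{cases}
\end{equation}
The ACBM is the CRN of the scheme in which the step $r$ at position $\tau$ has
\begin{equation}\label{eq:kappa}
\kappa_r=\frac{1+p_r}{\alpha_\tau-p_r\alpha_{\tau-1}}.
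\end{equation}

\begin{theorem}\label{thm:acbm}
The ACBM is an exact, bimolecular, detailed balanced implementation of the BM. It has $O(Nd(1+\log J/\log N))$ species and reactions, and all rate constants are at most $1$. Under any clamping, if time is counted only while the enzyme is idle, the displayed process is exactly the Gibbs sampler slowed by the factor $8L$.
\end{theorem}

\begin{proof}
We first check that (\ref{eq:kappa}) is a valid choice. For $\tau<\tau_0$ it gives $\kappa_r=1/2$, wherever the step occurs. The other steps are (A4) with $t=k$, (A6) and (A7). Each of these determines $\tau$, $a$ and $\sigma$. So $\kappa_r$ depends only on $r$.

At position $\tau_0$ of a steep arm, the denominator in (\ref{eq:kappa}) is $8L+3$. Everywhere else it equals $4+(1-p_r)\alpha_{\tau-1}$. On a steep arm this lies in $[4,4L+4]$, because $p_r<1$ only where $0<\alpha_{\tau-1}<4L$. On a level arm it lies in $[4-8L\lambda_0,4]\subseteq[2,4]$, by Lemma~\ref{lem:adder} and (\ref{eq:L}). Hence
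\begin{equation}\label{eq:kappabounds}
\frac1{8L+3}\le\kappa_r\le1 .
\end{equation}
The first two claims now follow from Theorem~\ref{thm:scheme}, Lemma~\ref{lem:adder} and (\ref{eq:k}).

For the dynamics, write $u_\tau=u(s(x,i,\tau))$ again. The two transitions that make up step $\tau$ have total resistance
\begin{equation}\label{eq:tele}
\frac1{\kappa_ru_{\tau-1}}+\frac1{\kappa_ru_\tau}=\frac{1+p_r}{\kappa_ru_\tau}=\frac{\alpha_\tau}{u_\tau}-\frac{\alpha_{\tau-1}}{u_{\tau-1}} .
\end{equation}
The arms $(x,i)$ and $(x^i,i)$ end in states of the same weight $u_*$, and the flip between them has resistance $1/u_*$. Both arms have $\alpha_0=-8L$. One has $\alpha_L=-4L$ and the other has $\alpha_L=4L-1$. Summing (\ref{eq:tele}), the path from $s(x)$ to $s(x^i)$ has resistance
\begin{equation}\label{eq:total}
\rho_{\rm tot}=8L\e^{E(x)}+8L\e^{E(x^i)}+\frac{-4L+(4L-1)+1}{u_*}=8L\big(\e^{E(x)}+\e^{E(x^i)}\big).
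\end{equation}

The enzyme is idle exactly in the resting states. From $s(x)$, the chain enters the arm $(x,i)$ at rate $1/2$, across a resistance $2\e^{E(x)}$. If node $i$ is clamped, it returns to $s(x)$. Otherwise it reaches $s(x^i)$ first with probability $2\e^{E(x)}/\rho_{\rm tot}$. By the strong Markov property, the process watched in the resting states is a Markov chain that jumps from $x$ to $x^i$ at rate
\[
\frac{\e^{E(x)}}{\rho_{\rm tot}}=\frac1{8L}\cdot\frac{P(x^i)}{P(x)+P(x^i)}.\QED
\]
\end{proof}

The time during which the enzyme is at work can be bounded as well. The proof is in Appendix~\ref{app:mix}.

\begin{theorem}\label{thm:mix}
Under any clamping that leaves a node free, the mixing time of the ACBM is at most $O(NL^3)=O(Nk^3d^3)$ times that of the Gibbs sampler with the same clamping. The implied constant is absolute.
\end{theorem}

Any conditional distribution that Gibbs sampling reaches in polynomial time is therefore also reached by pairwise collisions at equilibrium, in time polynomial in $N$ and $\log J$.

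\section{Lower Bounds}

\subsection{The Cost of Exactness:}

We first show that the SCBM is optimal up to a constant factor. We also show that extra states are needed to obtain it: with binary counts and one chemical state for each $x$, the reaction count of the ECBM cannot be improved at all.

\begin{theorem}\label{thm:static}
Fix a graph. For Lebesgue almost every choice of weights and biases:
\begin{enumerate}
\item[(a)] every exact implementation, of any molecularity, has at least $N+m$ species and $2(N+m)$ reactions;
\item[(b)] if moreover all counts are at most $1$ and each $x$ is displayed by just one reachable state, it has at least $\sum_i2^{d_i+1}$ reactions.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) There are countably many choices of species, reactions, node species and initial state. Fix one in which every reachable state displays a vector and every vector is displayed. Let $V$ be the span of the reaction vectors. By (\ref{eq:weight}), the displayed law $Q$ depends only on the orthogonal projection of $\varphi$ onto $V$. The dependence is analytic, since the sums involved are subseries of an exponential series.

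Let $1_i$ be the $i$th unit vector. If $Q$ is the law of a BM, then
\[
\theta_i=\log\frac{Q(1_i)}{Q(0)},\qquad w_{ij}=\log\frac{Q(1_i+1_j)\,Q(0)}{Q(1_i)\,Q(1_j)} .
\]
So the parameters that this network can implement lie in a smooth image of $V$ in $\mathbb R^{N+m}$. That image is a null set if $\dim V<N+m$. Finally, $\dim V$ is at most the number of species and at most half the number of reactions.

(b) Clamp all nodes except $i$. Only two states remain, displaying $x$ and $x^i$, so a reaction leads from the first to the second. Counts are at most $1$, so this reaction has
\[
\Delta G=E(x^i)-E(x)=\pm\Big(\theta_i+\sum_{j\ge1}w_{ij}x_j\Big).
\]
As $i$ and $x$ vary, these are $\sum_i2^{d_i+1}$ different linear forms in the parameters. Their values are distinct almost everywhere, and a reaction has only one $\Delta G$. $\QED$
\end{proof}

\subsection{The Cost of Speed:}

Is the extra factor in the size of the ACBM necessary? We show that it is, even for networks that are approximate and consume fuel.

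Fix $\gamma\ge1$. Consider a bimolecular CRN, not necessarily detailed balanced, in which every reachable state displays a vector and every vector is displayed. Call it \textbf{$\gamma$-responsive} for a BM if:
\begin{enumerate}
\item its rate constants are at most $1$, and its reachable states have at most $N^\gamma$ molecules;
\item for every $i$ and every reachable state, if the other nodes are clamped and the CRN runs for time $N^\gamma$, then the probability of displaying $x_i=1$ is within $1/20$ of its conditional probability under $P$.
\end{enumerate}
This asks only that a single Gibbs update be approximated in polynomial time.

\begin{theorem}\label{thm:speed}
Let $3\le d<N$ and $2\le J\le2^d$. There is a BM on $N$ nodes, with degrees at most $d$ and parameters in $[-J,J]$, for which every $\gamma$-responsive CRN has $\Omega\big(Nd\log J/(\gamma\log N)\big)$ reactions.
\end{theorem}

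\begin{proof}
Put $\nu=\lfloor d/3\rfloor$ and $\beta=\min(\nu,\lfloor\log_2J\rfloor)$. Form $\lfloor N/d\rfloor$ disjoint blocks, each with $\nu$ output nodes, $\nu$ selector nodes and $\beta$ address nodes. Within a block, join output $i$ to selector $j$ by an arbitrary integer weight $q_{ij}\in[0,2^\beta)$, and to the address nodes by the weights $-1,-2,\dots,-2^{\beta-1}$. Outputs have bias $1/2$, and all other parameters are $0$. This family contains $2^{\beta\nu^2\lfloor N/d\rfloor}=2^{\Omega(Nd\log J)}$ BMs.

Suppose that $j$ is the only selector that is on, and that the address nodes spell the integer $z$. Then $x_i=1$ has conditional probability $1/(1+\e^{z-q_{ij}-1/2})$. This exceeds $0.62$ if $z\le q_{ij}$ and is below $0.38$ otherwise. So knowing all single-node conditional probabilities to within $1/10$ identifies the BM in the family.

Suppose that every member has a $\gamma$-responsive CRN with at most $M$ reactions. We may assume $M\le N^3$, since otherwise there is nothing to prove. Delete the species that occur in no reaction. At most $4M$ remain, and they include the node species, because every node can change. Describe each CRN by its reaction list, its node species, its initial state, and its rate constants rounded down to multiples of $\eta=1/(20N^{3\gamma+3})$. There are $N^{O(\gamma M)}$ possible descriptions.

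The reaction list and initial state determine the reachable set. A description therefore determines, for each $x$, the lexicographically first reachable state that displays $x$. Start the true and rounded CRNs there, with all nodes but $i$ clamped. In any reachable state, their propensities differ in total by at most $M\eta N^{2\gamma}$. They can thus be coupled to agree up to time $N^\gamma$, except with probability at most $M\eta N^{3\gamma}\le1/20$.

Hence the description determines every single-node conditional probability to within $1/10$, and so it determines the BM. It follows that $N^{O(\gamma M)}\ge2^{\Omega(Nd\log J)}$. $\QED$
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix a sufficiently large constant $\gamma$, and let $1\le d<N$ and $1\le J\le2^d$. In the worst case over BMs with $N$ nodes, degrees at most $d$ and parameters in $[-J,J]$, the smallest exact bimolecular implementation has $\Theta(Nd)$ reactions. The smallest one that is also $\gamma$-responsive has
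\[
\Theta\Big(Nd\Big(1+\frac{\log J}{\log N}\Big)\Big)
\]
reactions.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:static}(a), applied to $\lfloor N/(d+1)\rfloor$ disjoint cliques of size $d+1$, gives $\Omega(Nd)$ in both statements. Theorem~\ref{thm:speed} supplies the second term, which is $O(Nd)$ anyway if $d<3$ or $J<2$.

The upper bounds are attained by the SCBM and the ACBM. To see that the ACBM is responsive, note that $k=O(N)$ and $L=O(N^2)$, and that its states have $O(N^2)$ molecules. With one free node, the Gibbs sampler mixes in time at most $\log4$, so the ACBM has $t_{\rm mix}=O(N^7)$ by Theorem~\ref{thm:mix}. From time $5t_{\rm mix}$ onward, its distance from stationarity is at most $2^{-5}<1/20$. $\QED$
\end{proof}

\section{Discussion}

Table~\ref{tab} compares our constructions with the earlier ones. The constructions of~\cite{CBM} suggested a trade-off among exactness, detailed balance, molecularity and size. Theorem~\ref{thm:scbm} shows that all four can be had together. The trade-off that remains is between size and speed. By Corollary~\ref{cor:sharp}, it appears only when the parameters grow faster than every power of $N$, and by Theorem~\ref{thm:speed} fuel does not remove it.

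\begin{table}[tb]
\centering
\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
\textbf{Model}&\textbf{Species}&\textbf{Reactions}&\textbf{Molecularity}&\textbf{Exact}&\textbf{Fuel}\\
\hline
Direct~\cite{CBM}&$2N$&$N2^{d+1}$&$d+1$&yes&yes\\
Edge~\cite{CBM}&$2N+dN$&$N2^{d+1}$&$\le2d+1$&yes&no\\
Taylor~\cite{CBM}&$2N$&$2N+dN$&$\le2$&no&yes\\
Indexed~\cite{COAW}&$\Theta(2^N)$&$\Theta(2^N)$&$\le2$&yes&no\\
\hline
Shuttle&$9N+10dN+1$&$10N+16dN$&$\le2$&yes&no\\
Adder&$O(kdN)$&$O(kdN)$&$\le2$&yes&no\\
\hline
\end{tabular}
\medskip
\caption{Constructions for a BM with $N$ nodes of degree $d$. ``Exact'' refers here to the stationary distribution. For parameters in $[-J,J]$, $k=O(1+\log J/\log N)$.}\label{tab}
\end{table}

Because the free and clamped moments are exact, the classical learning rule~\cite{AHS} applies unchanged. In the SCBM, learning alters only energies, with those of the complexes following from (\ref{eq:complex}). The energy clamping of~\cite{POGW} is also exact. Node species never enter a complex, so shifting $\varphi(X_i^1)$ simply shifts $\theta_i$.

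Some limitations remain. Like the ECBM, our networks need single copies of their molecules and precisely tuned energies. They have one enzyme, so nodes are updated one at a time, which accounts for the factor $N$ in Theorem~\ref{thm:mix}. We do not claim that the factor $L^3$ there is optimal. For $J>2^d$ the ACBM still works, but we have not determined the optimal size of a responsive network in that range.

\begin{thebibliography}{99}

\bibitem{CBM} W.~Poole, A.~Ortiz-Mu\~noz, A.~Behera, N.~S. Jones, T.~E. Ouldridge, E.~Winfree, and M.~Gopalkrishnan. Chemical Boltzmann machines. In \emph{DNA Computing and Molecular Programming}, pages 210--231. Springer, 2017. arXiv:1707.06221.

\bibitem{AHS} D.~H. Ackley, G.~E. Hinton, and T.~J. Sejnowski. A learning algorithm for Boltzmann machines. \emph{Cognitive Science}, 9:147--169, 1985.

\bibitem{COAW} D.~Cappelletti, A.~Ortiz-Mu\~noz, D.~F. Anderson, and E.~Winfree. Stochastic chemical reaction networks for robustly approximating arbitrary probability distributions. \emph{Theoretical Computer Science}, 801:64--95, 2020.

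\bibitem{POGW} W.~Poole, T.~E. Ouldridge, M.~Gopalkrishnan, and E.~Winfree. Detailed balanced chemical reaction networks as generalized Boltzmann machines. arXiv:2205.06313, 2022.

\bibitem{POG} W.~Poole, T.~E. Ouldridge, and M.~Gopalkrishnan. Autonomous learning of generative models with chemical reaction network ensembles. arXiv:2311.00975, 2023.

\bibitem{Plesa} T.~Plesa. Stochastic approximations of higher-molecular by bi-molecular reactions. arXiv:1811.02766, 2018.

\bibitem{HWX} L.~Hoessly, C.~Wiuf, and P.~Xia. Asymptotic analysis for stationary distributions of scaled reaction networks. arXiv:2402.02276, 2024.

\bibitem{Doty} D.~Doty, N.~Kornerup, A.~Luchsinger, L.~Orshansky, D.~Soloveichik, and D.~Woods. Harvesting Brownian motion: zero energy computational sampling. arXiv:2309.06957, 2023.

\bibitem{Bennett} C.~H. Bennett. The thermodynamics of computation---a review. \emph{International Journal of Theoretical Physics}, 21:905--940, 1982.

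\bibitem{MKK} M.~Michel, S.~C. Kapfer, and W.~Krauth. Generalized event-chain Monte Carlo: constructing rejection-free global-balance algorithms from infinitesimal steps. \emph{Journal of Chemical Physics}, 140:054116, 2014.

\bibitem{LDS} A.~Luchsinger, D.~Doty, and D.~Soloveichik. Optimal information encoding in chemical reaction networks. arXiv:2307.01939, 2023.

\bibitem{ACK} D.~F. Anderson, G.~Craciun, and T.~G. Kurtz. Product-form stationary distributions for deficiency zero chemical reaction networks. \emph{Bulletin of Mathematical Biology}, 72:1947--1970, 2010.

\bibitem{AF} D.~Aldous and J.~A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Monograph, 2002, recompiled 2014.

\bibitem{Aldous} D.~Aldous. Some inequalities for reversible Markov chains. \emph{Journal of the London Mathematical Society (2)}, 25:564--576, 1982.

\end{thebibliography}

\section{Appendix}

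\subsection{Proof of Lemma~\ref{lem:adder}: The Adder Is a Scheme}\label{app:scheme}

\paragraph{The arms.}
Let $s(x)$ consist of $H$, the node and resting edge species given by $x$, and the resting columns. Its weight is $\e^{-E(x)}$. Fix $i$, put $a=x_i$, and apply the steps in the order given in Section~\ref{sec:acbm}.

By induction, a column $t<k$ starts with a carry in $[0,n-1]$ and receives $n$ digits in $[0,B-1]$. Its content stays in $[0,nB-1]$, so its outgoing carry is again in $[0,n-1]$. Column $k$ receives $n$ digits in $\{-1,0\}$, and its content stays in $[-n,n-1]$. Since $B_k=n$, its outgoing carry is $-\sigma$ with $\sigma\in\{0,1\}$. So all the required steps exist, and their number is $(k+1)(3n+1)+k+(k+1)+n=L$.

The digits added depend on the neighbors of $i$ but not on $a$. Hence the arms $(x,i)$ and $(x^i,i)$ have the same $\sigma$ and the same final column contents. Their last configurations differ only in the enzyme and node $i$, and (A8) joins them. Exactly one of the two has $a=\sigma$.

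\paragraph{No other transitions.}
The idle enzyme occurs only on the left of (A1) with $t=0$ and $l=1$. So $s(x)$ admits exactly one step for each node, at its bias edge. Every other enzyme species on an arm occurs on the right of exactly one of the families (A1)--(A7). It also occurs on the left of exactly one of them, except for $F^{a\sigma}_{i,n}$, which occurs in one flip instead. Within a family, either side of a step determines the step. It is therefore enough to check that, in each direction, the enzyme can act on only one register.

In (A2) and (A4)--(A6), the enzyme specifies the column. For the edges, note that every non-resting edge species carries a node label, and that on the arm $(x,i)$ this label is $i$. The enzymes $A$ and $\bar A$ need an edge of type $\bar W$, and exactly one is present. The remaining enzymes that act on edges specify a list position $l$. Either they also specify $i$, or they need a non-resting edge species, which must then be that of $e(i,l)$.

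Thus each configuration on an arm admits one inward step, and one outward step or flip. Following inward steps retraces the arm to its resting state, so the configuration determines $(x,i,\tau)$. This proves distinctness and (S1).

\paragraph{Energies.}
By (\ref{eq:energies}), the steps (A1)--(A5) preserve weight. For (A1) this is the identity $w_{e,t}=g_{e,t}\lambda_t+w_{e,t+1}$, for (A4) it is $B_t\lambda_t=\lambda_{t+1}$, and the other three cases are immediate. The flips involve only species of energy $0$.

For (A6), put $f=v\lambda_t-\sigma(\mu_{t+1}-\mu_t)$. Then $\varphi(K^{*\sigma}_{t,v})=\sigma f$, and
\[
\log p_r=a\sigma(\mu_{t+1}-\mu_t)+\sigma f-av\lambda_t=(\sigma-a)f .
\]
If $\sigma=0$ then $f\ge0$. If $\sigma=1$ then $f\le0$, since $\mu_{t+1}-\mu_t\ge(B_t-1)\lambda_t\ge v\lambda_t$. So $p_r\le1$, with equality on level arms. For (A7), $\log p_r=-ab\,\varepsilon_e$, so $1-\lambda_0\le p_r\le1$.

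This proves (S2) and the stated bounds on $p_r$. The steps (A6) and (A7) occur only at positions $\tau_0+t+1$ and $\tau_0+k+1+l$, which gives (S3).

\paragraph{Size.}
The families (A1), (A3), (A7) and (A8) have $O(kNn)$ members. Family (A2) has $O(knB^2)=O(kNn)$ members, and (A4)--(A6) have $O(knB)$. Since $n\le2d$, the total is $O(kNd)$. Every species in use occurs in a step or flip, so the same bound holds for the species. $\QED$

\subsection{Proof of Theorem~\ref{thm:mix}: The Mixing Time of the ACBM}\label{app:mix}

For a state $s$ on an arm, let $\rho(s)$ now denote the resistance between $s$ and the resting state of its own arm. Let $\Gamma$ refer to the chain stopped at the resting states. By Section~\ref{sec:res}, $\Gamma(s,s')\le\min(\rho(s),\rho(s'))$, whether or not the node is clamped. If $s$ and $s'$ lie on opposite arms of an unclamped flip, then $\Gamma(s,s')=\rho(s)\rho(s')/\rho_{\rm tot}$.

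\paragraph{Time to come to rest.}
The weights $u_\tau$ do not increase along an arm, and $\alpha_\tau\le4L$. So (\ref{eq:tele}) gives
\[
\rho(s(x,i,\tau))=\frac{\alpha_\tau}{u_\tau}+\frac{8L}{u_0}\le\frac{12L}{u_\tau}.
\]
The bound state $\hat s(x,i,\tau)$ has weight at most $2Lu_{\tau-1}$, by (\ref{eq:complex}). By (\ref{eq:kappabounds}) it has $\rho\le(12L+8L+3)/u_{\tau-1}\le23L/u_{\tau-1}$. Hence $u(s)\rho(s)\le46L^2$ for each of the $2L$ states of an arm, and
\begin{equation}\label{eq:armsum}
\sum_{s\in\text{arm}}u(s)\rho(s)\le92L^3 .
\end{equation}
From any state, the expected time to reach a resting state is therefore at most $184L^3$.

\paragraph{Length of an excursion.}
An excursion from $s(x)$ begins in some $\hat s(x,i,1)$, where $\rho=2\e^{E(x)}$, and ends at the next resting state. By Theorem~\ref{thm:scheme}, the expected time it spends on its own arm is at most $2\e^{E(x)}\cdot2L\e^{-E(x)}=4L$. By (\ref{eq:total}) and (\ref{eq:armsum}), the expected time on the opposite arm is at most
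\[
\frac{2\e^{E(x)}}{8L\e^{E(x)}}\cdot92L^3=23L^2 .
\]
So its mean length is at most $27L^2$, uniformly in $x$ and $i$.

\paragraph{A stopping rule.}
Let $t_G$ be the mixing time of the clamped Gibbs sampler. From any state, run the ACBM until it is at rest. From then on, by Theorem~\ref{thm:acbm}, the resting states follow the Gibbs sampler slowed by $8L$. Apply the stopping rule (M1) to this process. It uses at most $8LCt_G$ units of resting time in expectation. It ends at $s(x)$, where $x$ has the clamped conditional law, whatever the initial state was.

Excursions begin at rate $N/2$ per unit of resting time. Whether the rule has already stopped when an excursion begins is determined by the past. So the expected number of excursions is at most $(N/2)\cdot8LCt_G$, and each has conditional mean length at most $27L^2$. The total expected time is at most
\[
184L^3+\Big(1+\frac{27}{2}NL^2\Big)\,8LC\,t_G .
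\]

Finally, $t_G\ge\log(4/3)$. Indeed, start a free node at a value of stationary probability at most $1/2$. With probability $\e^{-t}$ it has not been resampled by time $t$, so the distance from stationarity is at least $\e^{-t}-1/2$. The expected time above is thus $O(NL^3t_G)$. The clamped ACBM is finite, irreducible and reversible, so (M2) completes the proof. $\QED$

\end{document}
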